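# Square-Root Exploration: Instance-Optimal Noise for Black-Box Policy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box policy gradient methods add noise either to the actions or to the parameters of a policy. For a given amount of noise, the variance of the first approach grows with the horizon, and that of the second with the number of parameters. Many intermediate schemes are in use, but the best achievable trade-off has not been known. This paper determines it up to a constant. The governing quantity is the expected nuclear norm $\nu$ of the policy Jacobian along the trajectory. First, we construct a causal, unbiased exploration rule for which noise energy times variance is at most $4\nu^2$ in every environment, without Markov or smoothness assumptions. Second, we show that every unbiased rule pays at least $\nu^2$ whenever the observations do not react to the actions. For such environments, the best constant achievable by a causal rule is exactly 2. Action and parameter noise drawn independently of the trajectory can lose a factor proportional to the number of parameters. Finally, we prove matching bounds for biased estimators and obtain the minimax regret of online regression with episodic bandit feedback under a nuclear norm constraint.

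## 1 Introduction

Policy gradient methods estimate a derivative by perturbing a policy and correlating the perturbation with the return. REINFORCE [24] perturbs each action independently. Parameter-exploring methods and evolution strategies [19, 20] perturb the parameters once per episode.

The two approaches have been compared repeatedly [12, 22, 25]. Vemula, Sun and Bagnell [22] give complexity bounds that scale with the number of parameters $p$ in parameter space, and with the horizon $N$ and the action dimension $d$ in action space. The same dichotomy appears in neuroscience as weight versus node perturbation [23, 27]. Neither bound is useful for a large policy that runs for many steps.

These comparisons leave a basic question open. *Among all ways of injecting noise, which one gives the smallest variance for a given disturbance of the actions, and how small is that variance?*

In this paper, we answer the question for estimators that treat the environment as a black box. There are two obstacles. The ideal noise covariance depends on the whole trajectory, which is unknown when the first action is taken. Moreover, correlated noise influences later observations and hence its own future covariance.

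**Contributions and main results.** Let $G\in\mathbb R^{Nd\times p}$ be the policy Jacobian along an episode, and let $\nu=\mathbb E\|G\|_*$ be its expected nuclear norm. The *cost* of a rule is the product of its noise energy and the second moment of its gradient weight. The classical rules have costs $Nd\,\mathbb E\|G\|_F^2$ and $p\,\mathbb E\|G\|_F^2$. Both are at least $\nu^2$, and both can exceed it by an arbitrarily large factor.

Our main result, Theorem 3.1, is an explicit unbiased rule of cost at most $4\nu^2$ in every environment. When the observations do not react to the actions, every unbiased rule has cost at least $\nu^2$ (Theorem 2.3). In that case a variant of our rule achieves $2\nu^2$, and the constant 2 cannot be improved (Theorem 4.1).

The gain cannot be obtained by tuning a fixed noise process. Theorem 4.2 gives an environment in which our cost is at most 16, while every combination of action and parameter noise drawn independently of the trajectory costs at least $p/8$. Theorem 4.3 determines the minimax risk of arbitrary gradient estimators for every fixed $G$. Theorem 5.2 shows that our rule attains the minimax regret for online regression with episodic bandit feedback under a nuclear norm constraint.

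**Related work.** Schemes between the two extremes include state-dependent exploration [17, 18], temporally correlated parameter noise [8], autoregressive noise [10] and colored noise [3, 7]. They have mainly been compared empirically. The growth of the variance under white noise as the time step shrinks was shown in [13, 16]. To our knowledge, earlier work contains neither a lower bound over all exploration rules nor a rule that matches one.

Some of our ingredients are known elsewhere. The nuclear norm measures the best offline factorization of a matrix and gives the singular value bound for private query release [11]. A related square-root preconditioner, which depends on the entire sequence, appears in the variance analysis of online recurrent learning [1]. The matrices $A_k$ below are those of full-matrix AdaGrad [2], and step 4 in the proof of Theorem 3.1 is the AdaGrad trace inequality.

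Closest in technique are Nikolov, Tang and Ullman [15], who factor a matrix online with a polylogarithmic competitive ratio for the $\gamma_2$ norm. Nikolov and Tang [14] study the resulting privacy problem for adaptively chosen queries. Our objective is a different norm, and we control adaptivity by a damping term that loses only a constant.

Section 2 defines exploration rules and proves the basic lower bound. Section 3 constructs and analyzes our rule. Section 4 contains the further lower bounds, Section 5 the consequences for learning, and Section 6 the remaining questions.

## 2 Exploration Rules for Policy Gradients

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the sum of the singular values, and $A^+$ for the pseudoinverse.

### 2.1 Episodes, rules and their cost

An episode is a sequence $o_1,a_1,\dots,o_N,a_N,R$ of observations in a standard Borel space, actions in $\mathbb R^d$, and a real return. An *environment* specifies the conditional law of each $o_k$, and of $R$, given all earlier observations and actions. It is *exogenous* if the laws of the observations do not depend on the actions. The return may always depend on the actions.

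A policy is a family of maps $\mu_k(\theta,o)\in\mathbb R^d$ with bounded first and second derivatives in $\theta\in\mathbb R^p$. We fix $\theta$ and set
$$G_k=\partial_\theta\mu_k(\theta,o_k)\in\mathbb R^{d\times p}.$$
Stacking these blocks gives $G\in\mathbb R^{Nd\times p}$. We stack vectors in the same way.

**Definition 2.1.** An *exploration rule* consists of a random seed $\omega$, independent of the randomness of the environment, together with measurable maps
$$\xi_k=\xi_k(\omega,o_1,\dots,o_k)\in\mathbb R^d,\qquad S=S(\omega,o_1,\dots,o_N)\in\mathbb R^p$$
that are square integrable for each fixed observation sequence. For $v\in\mathbb R^p$, let $J(v)$ be the expected return under the actions
$$a_k=\mu_k(\theta,o_k)+G_kv+\xi_k. \tag{2.1}$$
The rule is *unbiased* if $\nabla J(0)=\mathbb E[RS]$ in every environment with bounded return. Expectations refer to $v=0$.

If the policy is linear in $\theta$, then $J(v)$ is the value of the noisy policy with parameter $\theta+v$. For nonlinear policies, Proposition 3.4 relates our estimator to the gradient of the noise-free value.

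For a rule and an environment, define
$$\mathcal E=\mathbb E\sum_{k=1}^N|\xi_k|^2,\qquad \mathcal V=\mathbb E|S|^2,\qquad \nu=\mathbb E\|G\|_*.$$

The energy $\mathcal E$ controls the damage done by exploring. In a Markov decision process whose action-value functions are $L_k$-Lipschitz in the action, the performance difference lemma [9] bounds the change in value by $(\mathcal E\sum_kL_k^2)^{1/2}$.

The quantity $\mathcal V$ controls the variance. The total variance of $RS$ is at most $\mathcal V$ if $|R|\le1$. It is at least $c\mathcal V$ if $R$ has conditional variance at least $c$ given the trajectory.

Rescaling the noise trades one quantity for the other. We therefore call $\mathcal E\mathcal V$ the *cost*, and take it to be infinite if either factor is.

### 2.2 Motivation for the nuclear norm

Let $z$ be a standard Gaussian vector of the appropriate dimension. In an exogenous environment, the classical rules are as follows.

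| Rule | Noise $\xi$ | Weight $S$ | Cost |
|---|---|---|---|
| Action space | $\sigma z$ | $G^\top z/\sigma$ | $Nd\,\mathbb E\lVert G\rVert_F^2$ |
| Parameter space | $\sigma Gz$ | $z/\sigma$ | $p\,\mathbb E\lVert G\rVert_F^2$ |

Each uses white noise in some space and pays for the dimension of that space. Unbiasedness forces a much weaker constraint.

**Lemma 2.2.** *For an unbiased rule and any fixed observation sequence, $\mathbb E[\xi S^\top]=G$.*

*Proof.* Fix $u\in\mathbb R^{Nd}$ and $M>0$. Consider the environment that emits the given observations and returns $R=M\sin(\langle u,a-\mu\rangle/M)$, where $\mu$ is the vector of nominal actions. Then $J(v)=\mathbb E\,M\sin(\langle u,Gv+\xi\rangle/M)$, and unbiasedness gives
$$G^\top u\;\mathbb E\cos(\langle u,\xi\rangle/M)=\mathbb E\big[M\sin(\langle u,\xi\rangle/M)\,S\big].$$
Letting $M\to\infty$, dominated convergence yields $G^\top u=\mathbb E[\langle u,\xi\rangle S]$. ∎

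**Theorem 2.3 (Nuclear norm lower bound).** *Every unbiased rule satisfies $\mathcal E\mathcal V\ge\nu^2$ in every exogenous environment.*

*Proof.* The observations $o$ are independent of the seed. Condition on them, and let $G=UDW^\top$ be a compact singular value decomposition. By Lemma 2.2,
$$\|G\|_*=\operatorname{tr}(U^\top GW)=\mathbb E\big[\langle U^\top\xi,W^\top S\rangle\mid o\big]\le\mathbb E\big[|\xi||S|\mid o\big].$$
Take expectations and apply the Cauchy–Schwarz inequality. ∎

If $G$ were known in advance, then $\xi=\sigma UD^{1/2}z$ and $S=WD^{1/2}z/\sigma$ would attain equality. An exploration rule, however, must choose $\xi_k$ having seen only $G_1,\dots,G_k$.

## 3 Square-Root Exploration

Section 3.1 constructs a causal rule that comes within a constant of this benchmark. Section 3.2 treats its limit as the noise vanishes.

### 3.1 The rule and its cost

Set $A_0=0$ and
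$$A_k=\Big(\sum_{i\le k}G_i^\top G_i\Big)^{1/2},\qquad\Delta_k=A_k-A_{k-1}.$$
The matrix square root is operator monotone, so $0\preceq\Delta_k\preceq A_k$. Moreover,
$$\sum_{k=1}^N\operatorname{tr}\Delta_k=\operatorname{tr}A_N=\|G\|_*. \tag{3.1}$$

Fix a noise level $\sigma>0$ and a damping constant $\kappa\ge0$, and put $C_k=A_k+\kappa\Delta_k$. Let $z_1,\dots,z_N$ be independent standard Gaussian vectors in $\mathbb R^p$. Starting from $w_0=0$, *square-root exploration* is given by
$$w_k=C_k^+\big(A_{k-1}w_{k-1}+\sigma\Delta_k^{1/2}z_k\big),\qquad\xi_k=G_kw_k,\qquad S=\frac{1+\kappa}{\sigma}\sum_{k=1}^N\Delta_k^{1/2}z_k. \tag{3.2}$$

Thus $w_k$ is a parameter perturbation that is partly refreshed in the directions that the policy has just used. An environment can learn about $w_{k-1}$ from past actions and align $G_k$ with it. The damping limits the energy that it can extract in this way.

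**Theorem 3.1 (Cost of square-root exploration).** *The rule (3.2) is unbiased, also for square-integrable returns. In every environment,*
$$\mathcal V=(1+\kappa)^2\,\nu/\sigma^2\qquad\text{and}\qquad\kappa\,\mathcal E\le\sigma^2\nu .$$
*If $\kappa=0$ and the environment is exogenous, then $\mathcal E\le2\sigma^2\nu$.*

*Proof.* The matrices $A_k$ and $C_k$ have the same range, namely the span of the rows of $G_1,\dots,G_k$. Let $P_k$ be the orthogonal projection onto it. This range contains those of $A_{k-1}$ and $\Delta_k^{1/2}$, so
$$C_kw_k=A_{k-1}w_{k-1}+\sigma\Delta_k^{1/2}z_k. \tag{3.3}$$
Note also that $z_k$ is independent of $(o_1,\dots,o_k,z_1,\dots,z_{k-1})$ in every environment.

1. We first show that a change of parameters amounts to a shift of the seed. Fix $v$ and an observation sequence. Replace each $z_k$ by
$$z_k'=z_k+\beta_k,\qquad\beta_k=(1+\kappa)\sigma^{-1}\Delta_k^{1/2}v.$$
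We claim that $w_k$ becomes $w_k+P_kv$. If this holds for $k-1$, then the right-hand side of (3.3) increases by
$$A_{k-1}v+(1+\kappa)\Delta_kv=C_kv,$$
and $C_k^+C_kv=P_kv$. Since $G_kP_k=G_k$, we obtain $\xi_k(z',o)=\xi_k(z,o)+G_kv$.

   Now generate an episode of (2.1) in the order $o_1,z_1',\dots,o_N,z_N',R$. Its actions are $\mu_k(\theta,o_k)+\xi_k(z',o)$. Given the earlier variables, $z_k'$ has law $\mathcal N(\beta_k,I)$, and no other conditional law depends on $v$. Multiplying the Gaussian likelihood ratios gives
$$J(v)=\mathbb E\Big[R\exp\big(\langle v,S\rangle-\tfrac12v^\top Fv\big)\Big],\qquad F=(1+\kappa)^2\sigma^{-2}A_N. \tag{3.4}$$
The matrix $F$ is bounded, so the case $R=1$ shows that $S$ has all exponential moments. For square-integrable $R$ we may therefore differentiate under the expectation, which gives $\nabla J(0)=\mathbb E[RS]$.

2. The summands of $S$ are martingale differences, and $\mathbb E|\Delta_k^{1/2}z_k|^2=\mathbb E\operatorname{tr}\Delta_k$. The formula for $\mathcal V$ follows from (3.1).

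3. Next, we bound the energy. Expanding $G_k^\top G_k=A_k^2-(A_k-\Delta_k)^2$ yields
$$A_k\Delta_k+\Delta_kA_k=G_k^\top G_k+\Delta_k^2. \tag{3.5}$$
Hence, for every $x\in\mathbb R^p$,
$$|C_kx|^2=|A_kx|^2+\kappa|G_kx|^2+(\kappa+\kappa^2)|\Delta_kx|^2\ \ge\ |A_kx|^2+\kappa|G_kx|^2. \tag{3.6}$$
This inequality is deterministic, so it applies to $x=w_k$ however $G_k$ was chosen. By (3.3) and the independence of $z_k$,
$$\mathbb E|A_kw_k|^2+\kappa\,\mathbb E|\xi_k|^2\le\mathbb E|C_kw_k|^2=\mathbb E|A_{k-1}w_{k-1}|^2+\sigma^2\,\mathbb E\operatorname{tr}\Delta_k .$$
All terms are finite by induction. Summing over $k$ and using (3.1) gives $\kappa\mathcal E\le\sigma^2\nu$.

4. Finally, let $\kappa=0$ and let the environment be exogenous. Given the observations, $A_kw_k=\sigma\sum_{i\le k}\Delta_i^{1/2}z_i$ has covariance $\sigma^2A_k$. Thus $w_k$ has covariance $\sigma^2A_k^+$. By (3.5),
$$\mathbb E\big[|\xi_k|^2\mid o\big]=\sigma^2\operatorname{tr}(A_k^+G_k^\top G_k)\le\sigma^2\operatorname{tr}\big(A_k^+(A_k\Delta_k+\Delta_kA_k)\big)=2\sigma^2\operatorname{tr}\Delta_k .$$
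Summing over $k$ completes the proof. ∎

Combining this with Theorem 2.3, we obtain the following corollary.

**Corollary 3.2.** *For every $\sigma>0$, the rule with $\kappa=1$ has cost at most $4\nu^2$ in every environment. In each exogenous environment, the rules with $\kappa=1$ and $\kappa=0$ are within factors 4 and 2, respectively, of the best unbiased rule for that environment.*

From now on, we take $\kappa=1$.

**Example 3.3.** Let $\lambda_j$ be the eigenvalues of $N^{-1}\sum_k\mathbb E[G_k^\top G_k]$, and let $P=\mathcal E/N$ be the noise power per step. Since $X\mapsto\operatorname{tr}X^{1/2}$ is concave, $\nu\le\sqrt N\sum_j\sqrt{\lambda_j}$. Therefore
$$P\,\mathcal V\le4\Big(\sum_j\sqrt{\lambda_j}\Big)^2 .$$
The corresponding values for the classical rules are $Nd\sum_j\lambda_j$ and $p\sum_j\lambda_j$. If $\lambda_j\le Cj^{-\alpha}$ with $\alpha>2$, our bound is uniform in both the number of steps and the number of parameters. The rule needs neither the eigenvalues nor the eigenvectors in advance.

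### 3.2 The small-noise limit

Our noise depends on the observations through pseudoinverses, which are discontinuous. We check that this leaves no bias as $\sigma\to0$.

Represent the randomness of the environment by a variable $\chi$. For $u\in\mathbb R^{Nd}$, let $R(\chi,u)$ and $G(\chi,u)$ be the return and the Jacobian produced by the actions $\mu_k(\theta,o_k)+u_k$. Let $J_0(\theta)$ be the value of the noise-free policy.

**Proposition 3.4.** *Suppose that $R$ is bounded and $|R(\chi,u)-R(\chi,0)|\le L|u|$. Suppose also that, for each $\chi$, the map $R(\chi,\cdot)$ is differentiable at $0$ and $G(\chi,\cdot)$ is continuous at $0$. Then $\mathbb E[RS]\to\nabla J_0(\theta)$ as $\sigma\to0$.*

*Proof.* 1. Put $h=\nabla_uR(\chi,0)$ and $\bar G=G(\chi,0)$. The policy with parameter $\theta+v$ produces offsets $u=G(\chi,u)v+O(|v|^2)$. These satisfy $|u|=O(|v|)$ uniformly, and $u=\bar Gv+o(|v|)$ for each $\chi$. Dominated convergence gives $\nabla J_0(\theta)=\mathbb E[\bar G^\top h]$.

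2. Write $\xi=\sigma X(G,z)$ and $S=Y(G,z)/\sigma$, where $X$ and $Y$ are the maps (3.2) with $\sigma=1$. By (3.3) and (3.6), both $|X|$ and $|Y|$ are bounded by a constant times $|z|$. The map $Y$ is continuous in $G$, and we claim that $X$ is too.

   Let $G\to\bar G$, and mark the quantities belonging to $\bar G$ by a bar. Assume inductively that $A_{k-1}w_{k-1}\to\bar A_{k-1}\bar w_{k-1}$. Then (3.3) gives $C_kw_k\to\bar C_k\bar w_k$, so $C_k(w_k-\bar w_k)\to0$. By (3.6), both $A_k(w_k-\bar w_k)$ and $G_k(w_k-\bar w_k)$ tend to zero. Hence $A_kw_k\to\bar A_k\bar w_k$ and $G_kw_k\to\bar G_k\bar w_k$, which proves the claim.

3. As $\sigma\to0$, we have $\xi\to0$ and $G(\chi,\xi)\to\bar G$ pointwise. Since $\mathbb E[S\mid\chi]=0$, dominated convergence yields
$$\mathbb E[RS]=\mathbb E\Big[\frac{R(\chi,\xi)-R(\chi,0)}{\sigma}\,Y(G,z)\Big]\longrightarrow\mathbb E\big[\langle h,X(\bar G,z)\rangle\,Y(\bar G,z)\big].$$
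By Lemma 2.2, applied conditionally on $\chi$, the limit is $\mathbb E[\bar G^\top h]$. ∎

## 4 Further Lower Bounds

We now show that causality costs a factor of 2, that the noise must adapt to the trajectory, and that allowing bias does not help once there are enough episodes.

### 4.1 The price of causality

**Theorem 4.1 (Sharpness of the constant 2).** *Let $p=d=1$. There are exogenous environments of horizon $N$ in which every unbiased rule has cost at least $(2-o(1))\nu^2$ as $N\to\infty$.*

*Proof.* Let $\mu_k(\theta,o)=\theta o$ and $o_k=\mathbf 1\{k\le\tau\}$, where $\tau\in\{1,\dots,N\}$ has $\mathbb P(\tau\ge k)=k^{-1/2}$. Then $\|G\|_*=\sqrt\tau$.

On the event $\tau\ge k$, the first $k$ observations all equal one. Hence $\xi_k$ is one fixed function of the seed on that event, with second moment $q_k$, say. Lemma 2.2 gives $\mathbb E[\xi_kS\mid\tau=k]=1$, so $\mathbb E[S^2\mid\tau=k]\ge1/q_k$. By Cauchy–Schwarz,
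$$\mathcal E\mathcal V\ge\sum_k\mathbb P(\tau\ge k)q_k\cdot\sum_k\frac{\mathbb P(\tau=k)}{q_k}\ge\Big(\sum_k\sqrt{\mathbb P(\tau\ge k)\,\mathbb P(\tau=k)}\Big)^2.$$
We have $\mathbb P(\tau=N)=N^{-1/2}$, and $\mathbb P(\tau=k)=\frac12k^{-3/2}(1+O(1/k))$ for $k<N$. The last sum is therefore $2^{-1/2}\log N+O(1)$, whereas $\nu=\frac12\log N+O(1)$. ∎

### 4.2 Noise that ignores the trajectory

Call a rule *oblivious* if $\xi_k=G_kw_k+b_k$, where the process $(w_k,b_k)_{k\le N}$ depends only on the seed. Its law and the weight $S$ are arbitrary. This class contains white, autoregressive and colored action noise. For linear policies, it also contains parameter noise with any covariance and any temporal correlation, as well as all sums of these.

**Theorem 4.2 (Separation from oblivious rules).** *Let $d=1$, $p\ge2$ and $N\ge p^2$. There are a linear policy and an exogenous environment with $\|G\|_*\le2$ in which every unbiased oblivious rule has cost at least $p/8$.*

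*Proof.* 1. Let $\mu_k(\theta,o)=\langle\theta,o\rangle$, so that the observations are the rows of $G$. Draw $j^*$ uniformly from $\{1,\dots,p\}$. Set $s_{j^*}=1$ and $s_j=1/p$ for $j\ne j^*$. Let the $j$th column of $G$ be $s_ju_j$, where the entries $u_{kj}$ are independent and uniform on $\{\pm N^{-1/2}\}$. Then $\|G\|_*\le\sum_js_j\le2$.

2. Let $\mathbb E_u$ denote expectation over the signs only, and put $\Omega_j=N^{-1}\sum_kw_{kj}^2$. Then $\mathbb E_u|\xi|^2=\sum_js_j^2\Omega_j+|b|^2$. Since $\mathbb Es_j^2\ge1/p$, we get $\mathbb E\sum_j\Omega_j\le p\,\mathcal E$. Moreover,
$$\langle u_i,\xi\rangle=\frac{s_i}{N}\sum_kw_{ki}+\sum_k\sum_{j\ne i}s_ju_{ki}u_{kj}w_{kj}+\sum_ku_{ki}b_k .$$
Distinct monomials in the signs are orthogonal, so
$$\mathbb E_u\langle u_i,\xi\rangle^2\le s_i^2\Omega_i+N^{-1}\mathbb E_u|\xi|^2.$$
Consequently,
$$\mathbb E\sum_{i\ne j^*}\langle u_i,\xi\rangle^2\le\Big(\frac1p+\frac pN\Big)\mathcal E\le\frac{2\mathcal E}p .$$

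3. By Lemma 2.2, $\mathbb E[\langle u_i,\xi\rangle S_i\mid o]=s_i$. Summing over $i\ne j^*$ and applying Cauchy–Schwarz gives
$$\frac12\le\frac{p-1}p\le\Big(\frac{2\mathcal E\mathcal V}p\Big)^{1/2}.\qquad∎$$

### 4.3 Arbitrary estimators

Consider a linear policy at $\theta=0$ and deterministic observations with a known Jacobian $G\ne0$. Let $s_1\ge s_2\ge\cdots$ be its singular values, padded with zeros, and set $\|G\|_{(m)}=s_1+\dots+s_m$. The return is
$$R=\langle h,a\rangle+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,1),$$
with an unknown vector $h$ of norm at most $L$. The policy gradient is $G^\top h$.

An algorithm plays actions $a^1,\dots,a^n$ in $n$ episodes and outputs an estimate $\hat g$. It may be randomized, adaptive and biased. We require only that $\sum_t\mathbb E|a^t|^2\le ne$ for every $h$.

**Theorem 4.3 (Minimax risk for every Jacobian).** *Let $L^2ne\ge1$ and $m=\lceil L\sqrt{ne}\rceil$. Then*
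$$\frac{\|G\|_{(m)}^2}{41\,ne}\ \le\ \inf_{\rm algorithms}\ \sup_{|h|\le L}\mathbb E|\hat g-G^\top h|^2\ \le\ (2+L^2e)\frac{\|G\|_{(m)}^2}{ne}.$$

*Proof.* Let $u_j$ and $v_j$ be the left and right singular vectors, and put $h_j=\langle h,u_j\rangle$. All sums over $j$ run up to $\min(m,\operatorname{rank}G)$.

1. For the lower bound we use the van Trees argument [6]. Put $\ell=L/\sqrt m$ and draw $h=\sum_jh_ju_j$, where the $h_j$ are independent with density $\ell^{-1}\cos^2(\pi x/2\ell)$ on $[-\ell,\ell]$. This density has Fisher information $\pi^2m/L^2$. Let $q_j=\sum_t\mathbb E\langle u_j,a^t\rangle^2$, so that $\sum_jq_j\le ne$.

   Let $Z_j$ be the derivative in $h_j$ of the joint log density of $h$ and the data. It is the prior score plus the martingale $\sum_t\varepsilon_t\langle u_j,a^t\rangle$. Thus $\mathbb EZ_j^2=q_j+\pi^2m/L^2$.

   We may assume that the risk is finite. For $\hat h_j=\langle\hat g,v_j\rangle/s_j$, integration by parts gives $\mathbb E[(\hat h_j-h_j)Z_j]=1$. Two applications of Cauchy–Schwarz yield
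$$\mathbb E|\hat g-G^\top h|^2\ge\sum_j\frac{s_j^2}{q_j+\pi^2m/L^2}\ge\frac{\|G\|_{(m)}^2}{ne+\pi^2m^2/L^2}.$$
The claim follows from $m\le2L\sqrt{ne}$ and $1+4\pi^2<41$.

2. For the upper bound, put $e_j=es_j/\|G\|_{(m)}$. In each episode, play $a=\sum_j\zeta_j\sqrt{e_j}\,u_j$ with fresh random signs $\zeta_j$. The average $\hat h_j$ of $R\zeta_j/\sqrt{e_j}$ is unbiased for $h_j$ and has variance at most $(1+L^2e)/(ne_j)$. Hence $\hat g=\sum_js_j\hat h_jv_j$ has total variance at most $(1+L^2e)\|G\|_{(m)}^2/(ne)$. Its squared bias is at most
$$L^2s_{m+1}^2\le L^2\|G\|_{(m)}^2/m^2\le\|G\|_{(m)}^2/(ne).\qquad∎$$

For fixed observations, the pair $(\xi,S)$ in (3.2) is centered Gaussian, so
$$\mathbb E\big[|\xi|^2|S|^2\big]\le3\,\mathcal E\mathcal V. \tag{4.1}$$
With $\sigma^2=e/\|G\|_*$, the average of $n$ copies of $RS$ therefore has risk at most $4(1+3L^2e)\|G\|_*^2/(ne)$. If $L^2e\le1$ and $m\ge\operatorname{rank}G$, it is minimax optimal up to a universal constant.

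## 5 Learning with Square-Root Exploration

We give one consequence for general environments and one for concave returns.

### 5.1 Stationary points

For a linear policy, the maps (3.2) do not depend on $\theta$. The rule thus provides unbiased gradients of a single objective $J_\sigma(\theta)$, the value of the noisy policy, and the usual analysis of stochastic gradient ascent [5] applies.

**Corollary 5.1.** *Consider a linear policy in any environment with $|R|\le1$ and $\|G\|_*\le\bar\nu$. Given an energy budget $e$, take $\sigma^2=e/\bar\nu$. Then $\mathcal E\le e$, and $\nabla J_\sigma$ has a Lipschitz constant $0<\Lambda\le8\bar\nu^2/e$. For any such $\Lambda$ and a suitable step size $\gamma$, the iterates $\theta_{t+1}=\theta_t+\gamma R_tS_t$ satisfy*
$$\frac1n\sum_{t=1}^n\mathbb E|\nabla J_\sigma(\theta_t)|^2\le4\bar\nu\sqrt{\frac{\Lambda}{en}} .$$

*Proof.* Theorem 3.1 gives $\mathcal E\le e$ and $\mathcal V\le V:=4\bar\nu^2/e$. By (3.4), $\nabla^2J_\sigma=\mathbb E[R(SS^\top-F)]$, whose norm is at most $\mathbb E|S|^2+\mathbb E\operatorname{tr}F\le2V$. Smoothness implies
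$$\mathbb EJ_\sigma(\theta_{t+1})\ge\mathbb EJ_\sigma(\theta_t)+\gamma\,\mathbb E|\nabla J_\sigma(\theta_t)|^2-\Lambda\gamma^2V/2.$$
Summing and using $|J_\sigma|\le1$ bounds the average by $2/(\gamma n)+\Lambda\gamma V/2$. Take $\gamma=2/\sqrt{n\Lambda V}$. ∎

### 5.2 Online regression with episodic bandit feedback

Before play begins, an adversary fixes matrices $G^1,\dots,G^T$ and concave 1-Lipschitz functions $f_t:\mathbb R^{Nd}\to\mathbb R$ with $|f_t(G^t\theta)|\le1$ for $|\theta|\le1$. In episode $t$, the learner sees the blocks of $G^t$ one at a time and acts after each. It then observes only $R_t=f_t(a^t)+\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussians. Its regret is
$$\max_{|\theta|\le1}\sum_tf_t(G^t\theta)-\mathbb E\sum_tf_t(a^t).$$
This is a multi-step version of the regression problem in [22].

**Theorem 5.2 (Minimax regret).** *Let $1\le\bar\nu\le\sqrt T$. Over all dimensions and all instances with $\|G^t\|_*\le\bar\nu$, the minimax regret lies between*
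$$\tfrac1{52}\sqrt{\bar\nu}\,T^{3/4}\qquad\text{and}\qquad7\sqrt{\bar\nu}\,T^{3/4}.$$
*The upper bound is attained by projected gradient ascent with square-root exploration.*

*Proof.* 1. We follow the smoothing argument of [4]. Take $e=\bar\nu/\sqrt T\le1$ and $\sigma^2=e/\bar\nu$, and play $a^t=G^t\theta_t+\xi$. The function $F_t(\theta)=\mathbb Ef_t(G^t\theta+\xi)$ is concave and differs from $f_t(G^t\theta)$ by at most $\sqrt e$.

   By Theorem 3.1, $R_tS_t$ is conditionally unbiased for $\nabla F_t(\theta_t)$. Given $\theta_t$ and the seed, the second moment of $R_t$ is at most $(1+|\xi|)^2+1\le3+2|\xi|^2$. Thus (4.1) gives
$$\mathbb E|R_tS_t|^2\le(3+6e)\mathcal V\le M^2,\qquad M=6\bar\nu/\sqrt e .$$
Start from $\theta_1=0$ and project $\theta_t+\gamma R_tS_t$ onto the unit ball, with $\gamma=1/(M\sqrt T)$. The standard bound [26] gives, for $|\theta|\le1$,
$$\mathbb E\sum_t\big(F_t(\theta)-F_t(\theta_t)\big)\le\frac1{2\gamma}+\frac{\gamma TM^2}2=M\sqrt T.$$
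Since $\mathbb Ef_t(a^t)=\mathbb EF_t(\theta_t)$, the regret is at most $T\sqrt e+M\sqrt T=7\sqrt{\bar\nu}\,T^{3/4}$.

2. For the lower bound we use a hypercube argument, as in [21]. Set $d=1$ and
$$N=p=\big\lceil(128\bar\nu\sqrt T)^{1/2}\big\rceil\le13(\bar\nu\sqrt T)^{1/2},\qquad\rho=\bar\nu/p\le1,\qquad G^t=\rho I.$$
Draw $\zeta$ uniformly from $\{\pm1\}^p$ and put $h=\zeta/(2\sqrt p)$. In every episode, use
$$f_h(a)=\min\{\langle h,a\rangle,\ 2\rho-|a|\}.$$
This function is admissible, and the parameter $\theta=2h$ earns $\rho/2$. For $|a|>4\rho$, it equals $2\rho-|a|<0$ regardless of $h$. Writing $\tilde a=a\,\mathbf 1\{|a|\le4\rho\}$, we conclude that $f_h(a)\le\langle h,\tilde a\rangle$ and that flipping $\zeta_j$ changes $f_h(a)$ by at most $|\tilde a_j|/\sqrt p$.

3. Let $\mathcal D$ consist of all actions and returns. Let $K_j$ be the Kullback–Leibler divergence between the laws of $\mathcal D$ before and after flipping $\zeta_j$, averaged over $\zeta$. The chain rule gives
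$$\sum_jK_j\le\frac1{2p}\sum_t\mathbb E|\tilde a^t|^2\le\frac{8\rho^2T}p.$$
The quantity $\mathbb E|\mathbb E[\zeta_j\mid\mathcal D]|$ is the total variation distance between the laws of $\mathcal D$ given $\zeta_j=1$ and given $\zeta_j=-1$. By convexity and Pinsker's inequality, it is at most $\sqrt{K_j/2}$. Therefore
$$\mathbb E\big|\mathbb E[h\mid\mathcal D]\big|^2\le\frac1{4p}\sum_j\sqrt{K_j/2}\le\frac{\rho\sqrt T}{2p}\le\frac1{256}.$$
It follows that $\mathbb Ef_h(a^t)\le\mathbb E\langle\mathbb E[h\mid\mathcal D],\tilde a^t\rangle\le4\rho/16=\rho/4$. The regret, averaged over $\zeta$, is thus at least $T\rho/4\ge\sqrt{\bar\nu}\,T^{3/4}/52$. ∎

With the classical rules, step 1 requires a bound on $\sqrt{Nd}\,\|G^t\|_F$ or $\sqrt p\,\|G^t\|_F$ in place of $\bar\nu$. Neither quantity is bounded on this class.

## 6 Discussion and Future Work

The factors $p$ and $Nd$ in black-box policy gradients come from the choice of white noise. The unavoidable quantity is the nuclear norm of the policy Jacobian, and one causal rule attains it up to a constant.

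Our upper bound holds in all environments, whereas the instance-wise lower bound requires exogenous observations. Some such restriction is necessary. For example, with $p=2$ an environment can read the parameter noise off the first two actions and then present unit features orthogonal to it. The parameter-space rule then has cost 4, although $\nu\ge\sqrt N$. The smallest constant $c$ for which some rule guarantees cost $c\nu^2$ in all environments lies in $[2,4]$, and we have not determined it.

Three further questions remain. Proposition 3.4 gives no rate, and Corollary 5.1 concerns the noisy objective, so a dimension-free bias bound for the noise-free gradient would be useful. The rule also computes matrix square roots at every step, which calls for a sketched version that preserves (3.6). Finally, our model uses one return per episode. It would be interesting to know the optimal noise when a critic or a model of the dynamics is available.
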